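# Approximability of the Two-Stage Knapsack problem with weights of low rank

Claude

*Autonomous unpublished manuscript*

*Key words:* stochastic knapsack problem, two-stage, factor model, low rank, non-approximability, approximation algorithms

## 1 Introduction and Mathematical Formulation

In the Two-Stage Knapsack problem, items are booked before their weights are known. Once the weights are revealed, booked items can be removed against a penalty, and other items can be added for a reduced reward. Often the uncertainty has only a few sources, such as a common demand level or the moisture of a load, and every weight depends linearly on these. The list of scenarios may then be very long although it spans a space of small dimension. We ask whether this makes the problem easier to approximate.

There are $n$ items and $K$ explicitly listed scenarios. Scenario $k$ has probability $p^k>0$ and gives item $i$ the weight $\chi_i^k\ge 0$. Item $i$ has a first-stage reward $r_i$, a second-stage reward $\bar r_i$ and a removal penalty $d_i$, where $0\le\bar r_i<r_i<d_i$. All data are rational, and the capacity is scaled to $1$. A *plan* consists of a first-stage set $X$ and, for each $k$, the final content $S_k$ of the knapsack. With $\chi^k(S)=\sum_{i\in S}\chi_i^k$, the problem reads

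$$
\begin{aligned}
(TSKP)\quad \max_{X,S_1,\dots,S_K}\ &\sum_{i=1}^n v_i &&\text{(1a)}\\
\text{s.t. }\ &v_i=r_i-d_i\,\mathbb P(i\notin S_k),\quad i\in X, &&\text{(1b)}\\
&v_i=\bar r_i\,\mathbb P(i\in S_k),\quad i\notin X, &&\text{(1c)}\\
&\chi^k(S_k)\le 1,\quad k=1,\dots,K. &&\text{(1d)}
\end{aligned}
$$

We write $OPT$ for the optimal value and $OPT_m$ for the best value of a plan with $|X|\le m$. The *rank* $\rho$ of an instance is the rank of the matrix $(\chi_i^k)$; we assume $\rho\ge1$. An instance is *regular* if every item fits on its own in every scenario, that is, if all $\chi_i^k\le1$. In a regular instance $r_i\le OPT_1$ for all $i$. Ratios of randomized algorithms refer to the expected value of the plan.

The closest earlier work is by Kosuch [8, 9]. She excludes the ratio $K^{-1/2+\epsilon}$ unless $\mathcal P=\mathcal{NP}$, and obtains the ratios $\min_i\bar r_i/r_i$ and $1/n$. For fixed $K$ and no removals she obtains $1/2-\epsilon$.

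Known results on the multidimensional knapsack problem ($MDKP$) sharpen this picture. The reduction in [2] improves the hardness to $K^{-1+\epsilon}$. For fixed $K$, the $TSKP$ is a multiple-choice $MDKP$ with $2^{K+1}$ options per item, and so has a PTAS [10]. For the $MDKP$ itself, fixed rank is as good as a fixed number of constraints, because the scheme of Frieze and Clarke [7] only needs basic solutions with few fractional entries. Elbassioni and Nguyen [5] extend that approach to quadratic constraints of low completely positive rank. We know of no study of the rank of the $TSKP$.

In the second section we show that, with recourse, fixed rank behaves differently from fixed $K$. Throughout, the number of scenarios and the prices are unrestricted.

* Without regularity, the ratio $n^{-1+\epsilon}$ is $\mathcal{NP}$-hard to achieve already at rank $2$ (Theorem 2.1).
* Unless $\mathcal P=\mathcal{NP}$, regular instances have no PTAS at rank $6$, and no constant ratio above $e/(e+1)\approx0.731$ is achievable for all fixed ranks (Theorem 2.2).
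* Our main result is a randomized polynomial-time $(1/3-\epsilon)$-approximation for regular instances of any fixed rank (Theorem 2.3). The ratio does not depend on the rank.
* If the rank is part of the input, regular instances have a randomized polynomial-time $\Omega(1/(\rho\log2\rho))$-approximation, whereas $\rho^{-1+\epsilon}$ is $\mathcal{NP}$-hard (Theorem 2.7).

We leave open the best constant between $1/3$ and $e/(e+1)$, as well as the non-regular instances of rank $1$.

## 2 Non-approximability and approximation results

**Theorem 2.1** *Fix $\epsilon,\delta>0$. It is $\mathcal{NP}$-hard to approximate the $TSKP$ with ratio $n^{-1+\epsilon}$*

*(a) on instances of rank at most $2$;*

*(b) on instances of rank at most $5$ with all weights at most $1+\delta$.*

*Both statements hold even if all items have the same rewards and the same penalty.*

**Proof:** We may assume that $\delta$ is rational. For $1\le i\le j\le n$ define a weight vector by

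$$\text{(a)}\quad \chi_l^{ij}=\tfrac12\left(4^{i-l}+4^{l-j}\right),\qquad\text{(b)}\quad \chi_l^{ij}=1+\delta\,\frac{(l-i)^2(l-j)^2}{n^4}.$$

The vectors in (a) are combinations of $(4^{-l})_l$ and $(4^l)_l$. Those in (b) are polynomials of degree $4$ in $l$. Both families have two properties.

* Under $\chi^{ii}$, item $i$ is the only item that fits on its own.
* Under $\chi^{ij}$ with $i<j$, items $i$ and $j$ fit on their own but not together. If either is left out, all other items that fit on their own fit together.

For (b) this is immediate. In (a), items outside $[i,j]$ weigh at least $2$, and $\chi_i^{ii}=1$. For $i<j$, the weights of $i$ and $j$ lie in $(1/2,5/8]$, and the items between them weigh at most $1/3$ in total.

Let $G$ be a graph on $\{1,\dots,n\}$ with edge set $E$. Take the scenario $\chi^{ij}$ for each edge $ij$. Add copies of the scenarios $\chi^{ii}$ until each item fits on its own in exactly $f=|E|+2$ scenarios. Make all $K$ scenarios equally likely, and set $r_i=K-f+1$, $\bar r_i=0$ and $d_i=K$.

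A first-stage item that is kept in $f-t$ scenarios has value $1-t$. Hence the best plan with first-stage set $X$ has value $|X|$ minus the number of edges inside $X$. Deleting one endpoint of each such edge leaves an independent set of at least that size. So $OPT$ is the independence number of $G$, which is $\mathcal{NP}$-hard to approximate with ratio $n^{-1+\epsilon}$ [12]. □

By part (b), even a slight violation of regularity rules out a constant ratio. Regularity itself does not suffice for an approximation scheme.

**Theorem 2.2** *Assume $\mathcal P\ne\mathcal{NP}$. Regular instances of rank at most $6$ have no PTAS. For every $\epsilon>0$ there is a constant $\rho$ such that regular instances of rank at most $\rho$ have no polynomial-time $(\frac e{e+1}+\epsilon)$-approximation.*

**Proof:** Consider sets $A_1,\dots,A_n\subseteq U$, with each element in at most $f$ of them, and an integer $t\ge1$. We must distinguish the case where some $t$ sets cover $U$ from the case where any $t$ sets cover at most $(1-g)|U|$ elements. This is $\mathcal{NP}$-hard for $f=2$ and some constant $g>0$ [11]. It is also $\mathcal{NP}$-hard for every constant $0<g<1/e$ and a suitable constant $f$ ([6]; see [4, Section 3.1] for this form). We take $g$ rational.

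Create items $0,1,\dots,n$. Each $\omega\in U$ gives a scenario of probability $1/(2|U|)$ with

$$\chi_0^\omega=\frac13,\qquad \chi_l^\omega=\frac23+\frac13\prod_{j:\ \omega\in A_j}\Big(\frac{l-j}{n}\Big)^2\quad(l\ge1).$$

One extra scenario, of probability $1/2$, has $\chi_0=0$ and $\chi_l=1/t$ for $l\ge1$. The instance is regular and has rank at most $2f+2$. Set $r_0=g$, $d_0=2|U|$, and $r_l=1$, $d_l=2$ for $l\ge1$. All second-stage rewards are $0$.

Scenario $\omega$ holds at most one item $l\ge1$, and this item fits together with item $0$ exactly when $\omega\in A_l$. Let $\phi_l$ be the fraction of the element scenarios in which $l$ is kept, so that $\sum_{l\ge1}\phi_l\le1$. A first-stage item $l\ge1$ has value $\phi_l$ if it is among the at most $t$ such items kept in the extra scenario. Otherwise it has value $\phi_l-1\le0$.

A cover by $t$ sets therefore yields a plan of value $1+g$. Now suppose we are in the second case. If item $0$ is booked and never removed, the other items contribute at most $1-g$. Otherwise $v_0\le0$, and they contribute at most $1$. Thus $OPT\le1$, and every constant ratio above $1/(1+g)$ is $\mathcal{NP}$-hard. □

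**Theorem 2.3** *For every fixed $\rho$ and $\epsilon>0$, there is a randomized polynomial-time $(\frac13-\epsilon)$-approximation algorithm for regular instances of the $TSKP$ of rank at most $\rho$.*

**Underlying algorithm:** As in [8, Proposition 2.4], we return the better of two plans, although the plans are different ones. The first is found by enumerating all first-stage sets of a suitable constant size. The second is obtained by rounding a linear program in which an item may be kept only in scenarios where it is light.

From now on all instances are regular. Given sets of items $I_1,\dots,I_K$, the linear program is

$$
\begin{aligned}
L=\max\ &\sum_i\nu_i,\qquad\text{where }\ \nu_i=r_ix_i-d_i\sum_kp^k(x_i-y_i^k),\\
\text{s.t. }\ &\sum_i\chi_i^ky_i^k\le1,\qquad 0\le y_i^k\le x_i\le1,\qquad y_i^k=0\ \text{ for } i\notin I_k .
\end{aligned}\tag{2}
$$

Let $p^k\lambda_k\ge0$ be optimal dual multipliers of the capacity constraints. An optimal $(x,y)$ maximizes

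$$\sum_kp^k\lambda_k+\sum_i\Big(\nu_i-\sum_kp^k\lambda_k\chi_i^ky_i^k\Big)$$

subject to the other constraints, and the maximum is $L$. Each bracket is maximized separately and is nonnegative. Hence

$$\nu_i\ge0,\qquad\sum_kp^k\lambda_k\le L,\tag{3}$$

and, for $i\in I_k$,

$$y_i^k=x_i\ \text{ if } d_i>\lambda_k\chi_i^k,\qquad y_i^k=0\ \text{ if } d_i<\lambda_k\chi_i^k.\tag{4}$$

We also use the standard volume bound. For $0<a\le1$, the $\ell_\infty$ unit ball of a subspace of dimension at most $\rho$ contains at most $(3/a)^\rho$ points at pairwise distances greater than $a$. Greedy selection thus gives $a$-nets of this size for the rows and for the columns of the weight matrix.

The first lemma is the source of the constant $3$. Its proof uses maximum-volume bases, the barycentric spanners of [1].

**Lemma 2.4** *Let $0<\epsilon\le1/10$ and $0<\theta\le1/2$. There is an explicit $m=m(\rho,\theta,\epsilon)$ such that, if $I_k\supseteq\{i:\chi_i^k\le\theta\}$ for all $k$, then*

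$$OPT\le L+(2+4\epsilon)\,OPT_m.$$

**Proof:** Fix an optimal plan. All $v_i$ are nonnegative, since an item can be deleted from the plan altogether. Call item $i$ *heavy* in scenario $k$ if $\chi_i^k>\theta$. Put

$$M=\lceil(6/\theta^2)^\rho\rceil,\quad N=\Big\lceil\frac{\rho+2/\theta}{\epsilon}\Big\rceil,\quad T=\Big\lceil\frac1\epsilon\ln\frac{2M}\epsilon\Big\rceil,\quad m=MN\big(1+T(\rho+1)\big).$$

*Step 1: choosing a small set.* Using a $\theta^2/2$-net, partition $X$ into at most $M$ *cells*, such that the weights of two items of a cell differ by at most $\theta^2$ in every scenario. If a cell $C$ has an item that is heavy in $k$, then all its items weigh more than $\theta/2$ in $k$, so

$$|C\cap S_k|<2/\theta\le N/2.\tag{5}$$

The *leaders* of $C$ are its $N$ items of highest penalty, or all its items if $|C|\le N$. Let $d_C$ be the least penalty of a leader. A non-leader is *negligible* if its penalty is at most $\epsilon d_C/(2M)$. Split the other non-leaders of $C$ into at most $T$ *classes*, such that $d_j\ge(1-\epsilon)d_i$ for any two items of a class.

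The *slack vectors* $s_i=(1-\chi_i^k)_k$ are nonnegative and span a space of dimension at most $\rho+1$. From each class we remove $N$ *layers* in succession. A layer is a set of at most $\rho+1$ items whose slack vectors form a basis of maximum volume among those of the items still in the class. (If all these vectors vanish, take any one item. If no item is left, the layer is empty.)

By Cramer's rule, the slack vector of each item still in the class is a combination of those of the layer, with coefficients in $[-1,1]$. So if an item $i$ of a class lies in no layer, then for every $k$ each layer of that class contains an item $j$ with

$$s_j^k\ge s_i^k/(\rho+1).\tag{6}$$

Let $Y$ consist of all leaders and all layers, so that $|Y|\le m$, and put $W=X\setminus Y$. In each scenario where $S_k\cap W$ contains a heavy item, choose one and call it $i(k)$. Let $D=\sum p^kd_{i(k)}$, summed over these scenarios.

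*Step 2: $OPT\le L+OPT_m+D$.* For $i\in W$ let $b_i=d_i\,\mathbb P(i\in S_k\text{ and }\chi_i^k>\theta)$. Book $W$, and keep in scenario $k$ the items of $S_k\cap W$ that are not heavy. This is feasible for (2), so $\sum_{i\in W}(v_i-b_i)\le L$.

Next we build a plan with first-stage set $Y$. Delete $W$ from each $S_k$. For each deleted heavy item other than $i(k)$, insert a leader of its cell that was not in $S_k$. By (5), distinct leaders are available. There are fewer than $1/\theta$ such replacements, and each raises the load by at most $\theta^2$. Deleting $i(k)$ frees more than $\theta$, so the plan is feasible. Each inserted leader has at least the penalty of the item it replaces. Therefore

$$OPT_m\ge OPT-\sum_{i\in W}v_i+\sum_{i\in W}b_i-D\ge OPT-L-D.$$

*Step 3: $D\le(1+4\epsilon)OPT_m$.* Let $P_C=\mathbb P(i(k)\in C)$. By (5), at least half the leaders of $C$ are absent from $S_k$ whenever $i(k)\in C$. So some leader $j$ is absent with probability at least $P_C/2$. As $v_j\ge0$, we get $d_CP_C/2\le r_j\le OPT_m$. Negligible items thus contribute at most $\epsilon\,OPT_m$ to $D$.

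For $t=1,\dots,N$, let $Z_t$ be the union of the $t$-th layers of all classes. Booking $Z_t$ and keeping $Z_t\cap S_k$ gives a plan of value $\sum_{j\in Z_t}v_j\ge0$. We improve these $N$ plans scenario by scenario.

Suppose that $i=i(k)$ is not negligible, and let $C$ be its cell. The sets $Z_t$ are disjoint and avoid $i$, so $\sum_t\chi^k(Z_t\cap S_k)\le s_i^k$. Hence at most $\rho$ indices $t$ have $\chi^k(Z_t\cap S_k)>s_i^k/(\rho+1)$. By (5), fewer than $2/\theta$ indices have $Z_t\cap S_k\cap C\ne\emptyset$.

At least $(1-\epsilon)N$ indices remain. For each of them, the item $j\in Z_t$ given by (6) is not in $S_k$ and fits together with $Z_t\cap S_k$. Keeping it gains $p^kd_j\ge(1-\epsilon)p^kd_i$. Averaging over $t$ gives

$$OPT_m\ge(1-\epsilon)^2\,(D-\epsilon\,OPT_m).$$

Since $(1-\epsilon)^{-2}\le1+3\epsilon$, the claim follows. □

The difficulty in rounding (2) is that penalties are unbounded. Items of high penalty must fit in all scenarios simultaneously, and a union bound over the $K$ scenarios is too weak. We use chaining instead.

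A *nested system* consists of a vector $z\in[0,1]^n$ and sets of items $H_k$, for $k$ in some subset of the scenarios. We require that the $H_k$ are totally ordered by inclusion and satisfy $\sum_{i\in H_k}\chi_i^kz_i\le1$. We always number the items so that each $H_k$ is an initial segment.

**Lemma 2.5** *Let $0<\eta,\delta\le1$ satisfy*

$$\eta\ln(3/\eta)\le\delta^2/(4000\rho).\tag{7}$$

*Take a nested system with $\chi_i^k\le\eta$ for all $i\in H_k$. Let $X$ contain each item $i$ independently with probability $z_i$. Then, with probability at least $1-(\eta/3)^{2\rho}$, all its scenarios satisfy $\chi^k(X\cap H_k)\le\sum_{i\in H_k}\chi_i^kz_i+\delta$.*

**Proof:** For each $j\ge0$, build an $\eta2^{-j}$-net of the scenario vectors greedily, in order of non-increasing $|H_k|$. Each $k$ then has a net scenario $\pi_j(k)$ within distance $\eta2^{-j}$, with $H_{\pi_j(k)}\supseteq H_k$. Write $\chi^k$ as the finite sum of the *links*

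$$\Delta^0=\chi^{\pi_0(k)},\qquad\Delta^j=\chi^{\pi_j(k)}-\chi^{\pi_{j-1}(k)}\quad(j\ge1).$$

Condition (7) forces $\ln(3/\eta)\ge2$. So the number of links of level $j$, over all $k$, is at most $(3\cdot2^j/\eta)^{2\rho}\le(3/\eta)^{2\rho2^{j/2}}$.

Consider a link of level $j$ on the initial segment common to the sets $H$ of its one or two net scenarios. This segment contains $H_k$ for every $k$ that uses the link. On it, $|\Delta_i^j|\le3\eta2^{-j}$ and $\sum_iz_i|\Delta_i^j|\le2$. The independent centred variables $(\mathbf 1_{i\in X}-z_i)\Delta_i^j$ therefore have total variance at most $6\eta2^{-j}$.

Put $a_j=\delta2^{-j/4}/7$. By the maximal form of Bernstein's inequality, some partial sum of these variables exceeds $a_j$ with probability at most

$$\exp\Big(-\frac{a_j^2}{14\eta2^{-j}}\Big)=\exp\Big(-\frac{\delta^22^{j/2}}{686\,\eta}\Big)\le(\eta/3)^{5\rho2^{j/2}}.$$

The total over all links is at most $\sum_j(\eta/3)^{3\rho2^{j/2}}\le2(\eta/3)^{3\rho}\le(\eta/3)^{2\rho}$. If none of these events occurs, the excess in each scenario is at most $\sum_ja_j<\delta$. □

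Items of low penalty can be removed when necessary, at a cost controlled by a second-moment bound.

**Lemma 2.6** *Let $\gamma,\delta>0$ with $\gamma+4\delta\le1$. Let $(x,y)$ be feasible for (2), with all $\nu_i\ge0$ and with $\chi_i^k\le\delta$ whenever $y_i^k>0$. Let sets $H_k$ and numbers $h_k\ge0$ be given such that $y_i^k=x_i$ for $i\in H_k$, and $d_i\le h_k$ whenever $i\notin H_k$ and $y_i^k>0$.*

*Let $X$ contain each item $i$ independently with probability $\gamma x_i$. Suppose that, with probability at least $1-\delta$,*

$$\chi^k(X\cap H_k)\le\gamma\sum_{i\in H_k}\chi_i^kx_i+\delta\quad\text{for all }k.\tag{8}$$

*Then we can construct in polynomial time a random plan of expected value at least*

$$\gamma(1-\delta)\sum_i\nu_i-\frac{\gamma^2}{\delta^2}\sum_kp^kh_k.$$

**Proof:** Let $\mathcal E$ be the event that (8) holds with $2\delta$ in place of $\delta$. If $\mathcal E$ fails, return the empty plan. Otherwise book $X$. Forcing an item with $x_i>0$ into $X$ raises each left-hand side of (8) by at most $\delta$. Hence $\mathbb P(\mathcal E\mid i\in X)\ge1-\delta$.

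In scenario $k$, mark each $i\in X$ independently with probability $y_i^k/x_i$. All of $X\cap H_k$ is marked, and we keep it. Sort the items outside $H_k$ by non-decreasing weight, breaking ties by index. Of the marked ones, keep the longest initial segment of weight at most $\gamma\sum_{i\notin H_k}\chi_i^ky_i^k+2\delta$. The total load is at most $\gamma+4\delta\le1$.

If all marked items were kept, the expected value would be

$$\sum_{i:\,x_i>0}\mathbb P(i\in X,\ \mathcal E)\,\frac{\nu_i}{x_i}\ge\gamma(1-\delta)\sum_i\nu_i.$$

We bound the additional penalties without conditioning on $\mathcal E$. For fixed $k$, the items are then marked independently with probabilities $\gamma y_i^k$. A marked item $i\notin H_k$ is lost only if the weight of its marked predecessors exceeds its mean by more than $\delta$. This weight has variance at most $\gamma\chi_i^k\sum_j\chi_j^ky_j^k\le\gamma\chi_i^k$. By Chebyshev's inequality, the expected additional penalty in scenario $k$ is at most

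$$\sum_i\gamma y_i^k\,h_k\,\frac{\gamma\chi_i^k}{\delta^2}\le\frac{\gamma^2h_k}{\delta^2}.\qquad\square$$

**Proof of Theorem 2.3:** Let $\epsilon\le1/10$ be rational. Choose a rational $\eta\in(0,\epsilon^3]$ satisfying (7) with $\delta=\epsilon$. Put $\theta=\eta/3$ and take $m$ from Lemma 2.4.

*First plan.* Enumerate all $X$ with $|X|\le m$. In each scenario, try all subsets of $X$ that can be kept, and fill the remaining capacity using the knapsack FPTAS. Compared with a plan attaining $OPT_m$, we lose at most an $\epsilon$-fraction of its second-stage rewards. These rewards total at most $OPT_0\le OPT_m$ in expectation, because the added items alone form a plan. We thus obtain a value of at least $(1-\epsilon)OPT_m$.

*Second plan.* Compute a $\theta$-net of the scenario vectors, and let $\tau(k)$ be the net scenario assigned to $k$. Put $I_k=\{i:\chi_i^{\tau(k)}\le2\theta\}$, so that

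$$\{i:\chi_i^k\le\theta\}\subseteq I_k\subseteq\{i:\chi_i^k\le\eta\}.$$

Solve (2), and set $\gamma=1-4\epsilon$, $h_k=\eta\lambda_k$ and $H_k=\{i\in I_k:d_i>h_k\}$. By (4), $y_i^k=x_i$ on $H_k$.

Scenarios with the same $\tau(k)$ share the set $I_k$, so their sets $H_k$ form a nested system with $z=\gamma x$. There are at most $(9/\eta)^\rho$ such systems. By Lemma 2.5, condition (8) with $\delta=\epsilon$ fails with probability at most $(9/\eta)^\rho(\eta/3)^{2\rho}=\eta^\rho\le\epsilon$. Lemma 2.6 and (3) give a plan of expected value at least

$$(1-4\epsilon)(1-\epsilon)L-\eta\epsilon^{-2}L\ge(1-6\epsilon)L.$$

By Lemma 2.4, the better of the two plans has expected value at least $\frac{1-6\epsilon}{3+4\epsilon}OPT$. Rescaling $\epsilon$ completes the proof. □

The degree of the running time above depends on $\rho$. Our last result determines the exponent of $\rho$ in the ratio when such a dependence is not allowed.

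**Theorem 2.7** *Regular instances of arbitrary rank $\rho$ admit a randomized polynomial-time $\Omega(1/(\rho\log2\rho))$-approximation. For every fixed $\epsilon>0$, the ratio $\rho^{-1+\epsilon}$ is $\mathcal{NP}$-hard to achieve on these instances.*

We need one more lemma. Its proof is a volume version of the determinant argument used in online row sampling [3].

**Lemma 2.8** *In a nested system let $\sigma_i=\max\{\chi_i^k:i\in H_k\}$, with $\max\emptyset=0$. For $0<\eta\le1$,*

$$A:=\sum_{i:\ \sigma_i>\eta}z_i\sigma_i\le6\rho\ln(6\rho/\eta).$$

**Proof:** Write $\chi_i^k=\langle a_i,\xi_k\rangle$, where the $\xi_k$ span $\mathbb R^\rho$. The symmetric convex body $B=\{a:|\langle a,\xi_k\rangle|\le1\text{ for all }k\}$ contains every $a_i$. Starting from $B$, take the items with $\sigma_i>\eta$ in order, and form the Minkowski sum with each segment $[-z_ia_i,z_ia_i]$.

Consider the step for item $i$, and let $k$ attain $\sigma_i$. All earlier items lie in $H_k$, so $|\langle a,\xi_k\rangle|\le2$ on the current body. Every chord parallel to $a_i$ therefore has length at most $4\|a_i\|/\sigma_i$. The step lengthens each such chord by $2z_i\|a_i\|$. It thus multiplies the volume by at least $1+z_i\sigma_i/2\ge e^{z_i\sigma_i/3}$.

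The final body lies in $(1+A/\eta)B$. Since $1+A/\eta\le(6\rho/\eta)(1+A/(6\rho))$, we get

$$A\le3\rho\ln(1+A/\eta)\le3\rho\ln(6\rho/\eta)+A/2.\qquad\square$$

**Proof of Theorem 2.7:** The hardness is the reduction of [2], transferred to the $TSKP$. Given a graph on $n$ vertices, take $n$ equally likely scenarios. In scenario $i$, item $i$ weighs $1$, its neighbours weigh $1/n$, and all other items weigh $0$. Let $r_i=1$, $\bar r_i=0$ and $d_i=2n$. An item that is ever removed has negative value, and the sets that always fit are exactly the independent sets. As $\rho\le n$, the claim follows from [12].

For the algorithm, choose a rational $\eta=\Theta(\rho^{-2})$ satisfying (7) with $\delta=1/16$. Put $\Lambda=\lceil6\rho\ln(6\rho/\eta)\rceil=O(\rho\log2\rho)$ and $R=\max_ir_i$.

Solve (2) with every $I_k$ equal to the set of all items. Splitting an optimal plan into its booked and its added items shows $OPT\le L+OPT_0$. The knapsack FPTAS approximates $OPT_0$, so it suffices to find a plan of value $\Omega(L/\Lambda)$. If $L\le16400\Lambda R$, a single item does this. Assume otherwise.

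Let $H_k=\{i:d_i>\lambda_k\}$. By (4) and regularity, $y_i^k=x_i$ on $H_k$. These sets therefore form a nested system with $z=x$, which defines the numbers $\sigma_i$. We modify $(x,y)$ in three steps.

*First,* delete the items with $\sigma_i>1/8$ by setting their variables to $0$. Since $\nu_i\le Rx_i$, Lemma 2.8 bounds the loss by $8\Lambda R$.

*Second,* set to $0$ every remaining positive $y_i^k$ with $\chi_i^k>1/8$. Let $\mathcal K$ be the set of scenarios affected. An item concerned has $\sigma_i\le1/8$, so $i\notin H_k$ and $d_i\le\lambda_k$. The loss is thus at most $8\sum_{k\in\mathcal K}p^k\lambda_k$.

To bound this sum, choose for each $k\in\mathcal K$ one item $i(k)$ concerned. It has $x_{i(k)}>0$ and, by (4), $d_{i(k)}\ge\lambda_k/8$. Start with $J=\emptyset$ and scan $\mathcal K$ in order of non-increasing $\lambda_k$. Insert $i(k)$ into $J$ if currently $\chi^k(J)\le1/8$.

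The scenarios causing an insertion, each with the set $J$ just after that insertion, form a nested system with $z_i=1/2$ for all $i$. Lemma 2.8 gives $|J|\le16\Lambda$. After any $k\in\mathcal K$ has been scanned, $\chi^k(J)>1/8$, and all current members of $J$ have $d_j\ge\lambda_k/8\ge\lambda_k\chi_j^k/8$. The final set therefore satisfies

$$\sum_{j\in J}\min(d_j,\lambda_k\chi_j^k)\ge\lambda_k/64\qquad(k\in\mathcal K).$$

For the original optimal solution, the bracket of item $j$ in the Lagrangian of (2) equals $x_j\big(r_j-\sum_kp^k\min(d_j,\lambda_k\chi_j^k)\big)$ and is nonnegative. As $x_j>0$ for $j\in J$,

$$\sum_{k\in\mathcal K}p^k\lambda_k\le64\sum_{j\in J}r_j\le1024\Lambda R.$$

*Third,* delete the items whose $\nu_i$ has become negative. The resulting solution has value at least $L-8200\Lambda R\ge L/2$.

We now apply Lemma 2.6 with $\delta=1/8$, $h_k=\lambda_k$ and $\gamma=1/(256\Lambda)$. Only (8) remains to be checked. By Lemma 2.8 and Markov's inequality, with probability at least $15/16$ the items of $X$ with $\sigma_i>\eta$ satisfy $\sum\sigma_i\le1/16$. They then contribute at most $1/16$ to each left-hand side of (8). Lemma 2.5, applied to the sets $\{i\in H_k:\sigma_i\le\eta\}$, bounds the excess of the other items by $1/16$, again with probability at least $15/16$.

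So (8) holds with probability at least $7/8$. By (3), the plan has expected value at least

$$\tfrac7{16}\gamma L-64\gamma^2L\ge\gamma L/8=\Omega(L/\Lambda).\qquad\square$$
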